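# A SHORT CONVERGENCE PROOF FOR AN INFEASIBLE FULL NEWTON-STEP METHOD FOR MONOTONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Lešaja, Drummer and Miletić for their Infeasible Full Newton-step Interior-Point Method. The Linear Complementarity Problem is assumed to be monotone and to have a solution bounded above by the starting point. The algorithm and its parameters $\tau=1/4$ and $\theta=1/(12n)$ are unchanged. Two applications of monotonicity and the triangle inequality show that the iterates stay in a neighborhood so small that no centering step is ever taken. The original iteration bound follows with the same constants, after rounding up and including the initial residual, which cannot be omitted in general.

## 1. INTRODUCTION

Let $q\in R^n$, and let $M\in R^{n\times n}$ satisfy $u^TMu\ge 0$ for all $u\in R^n$. The monotone Linear Complementarity Problem (LCP) asks for vectors $x,s\in R^n$ with

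$$(P)\qquad s=Mx+q,\quad xs=0,\quad (x,s)\ge 0. \tag{1.1}$$

Products, quotients and powers of vectors are taken componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm.

Roos [11] introduced an infeasible Interior-Point Method (IPM) for Linear Optimization (LO) that uses only full Newton-steps. Each of its iterations has one feasibility step and a few centering steps. Lešaja, Drummer and Miletić [6] extended the method to (P). Their main result, Theorem 3.10, states that for $\tau=1/4$, $\theta=1/(12n)$ and a large enough starting point $(x^0,s^0)$, the method converges globally and reaches accuracy $\varepsilon$ within

$$12n\log\left(\frac{33}{32}\,\frac{(x^0)^Ts^0}{\varepsilon}\right) \tag{1.2}$$

iterations. Their argument places the feasibility step in a region of quadratic convergence and then analyzes the centering steps there.

The closest earlier simplification is that of Roos [12] for LO, carried over to LCP by Lešaja and Ozen [7] and by Kheirfam [2]. It removes the centering steps from the method by means of an additional lemma, which gives a tight estimate of the proximity measure. Other variants use an adaptive parameter [8] or different search directions [3, 5]. The recent analysis of Lee and Yun [5], for a wider class of matrices, again has both kinds of steps.

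We prove the theorem of [6] with neither a centering analysis nor a tight proximity lemma. The main change is in the induction hypothesis. In place of the condition tested by the algorithm, we maintain the stronger condition $\|xs/\mu-e\|\le 1/6$. After a step, the vector $xs/\mu-e$ is a difference of two squares. One of them is known explicitly, and the triangle inequality bounds the other.

The ingredients have earlier sources:

- Comparison with a convex combination of the starting point and a solution, and the related shift of the Newton direction, are standard for infeasible IPMs [10], [13, Chapter 6].
- The difference of squares is used by Darvay [1] and in [3]. The matching form of monotonicity goes back to [4], and it is combined with the shift in [5].
- The quantity $\gamma$ in Lemma 3.1 appears for LO in [12].
- The measure $\|xs/\mu-e\|$ is classical for feasible IPMs. It can be found in [9], together with the sign argument that we use for positivity.

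Our contribution is to combine them into one short induction that gives the constants of [6] for every $n\ge1$.

The statement in [6] needs one correction. The number (1.2), rounded up, always suffices for $x^Ts\le\varepsilon$. It also suffices for the residual if the initial residual has norm at most $\frac{33}{32}(x^0)^Ts^0$. Otherwise that norm must enter the bound, as an example in Section 3 shows.

Section 2 recalls the method, Section 3 contains the proof, and Section 4 compares it with the earlier arguments.

## 2. THE INFEASIBLE FULL NEWTON-STEP METHOD

Throughout, $\rho_p,\rho_d>0$ are such that (P) has a solution $(x^*,s^*)$ with

$$x^*\le x^0:=\rho_pe,\qquad s^*\le s^0:=\rho_de. \tag{2.1}$$

The further conditions $\rho_p\|Me\|_\infty\le\rho_d$ and $\|q\|_\infty\le\rho_d$ of [6] will not be needed. Put $\mu_0=\rho_p\rho_d$ and $r^0=s^0-Mx^0-q$. We call $(x,s)$ *strictly feasible at level* $\nu\in(0,1]$ if

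$$s-Mx-q=\nu r^0,\qquad (x,s)>0. \tag{2.2}$$

With such a pair we associate

$$\mu=\nu\mu_0,\qquad v=\sqrt{\frac{xs}{\mu}},\qquad v_{\min}=\min_i v_i,\qquad \delta(v)=\frac12\left\|v-v^{-1}\right\|. \tag{2.3}$$

The starting point is strictly feasible at level $1$ and has $v=e$.

**Feasibility step**

For $\theta\in(0,1)$ let $\nu_+=(1-\theta)\nu$ and $\mu_+=(1-\theta)\mu$. The search direction solves

$$M\Delta x-\Delta s=\theta\nu r^0,\qquad s\Delta x+x\Delta s=\mu_+e-xs. \tag{2.4}$$

Eliminating $\Delta s$ leaves a system with the matrix $M+\operatorname{diag}(s/x)$, whose quadratic form is positive definite. Hence the direction exists and is unique. By (2.4), the new point $x^+=x+\Delta x$, $s^+=s+\Delta s$ satisfies

$$s^+-Mx^+-q=\nu_+r^0,\qquad x^+s^+=\mu_+e+\Delta x\Delta s,\qquad sx^++xs^+=\mu_+e+xs. \tag{2.5}$$

**Centering steps**

A centering step is the same step with $\theta=0$. The method takes such steps as long as $\delta(v)$ exceeds a threshold $\tau$; see Figure 1.

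> **Algorithm 2.1**
>
> **Input:** $\varepsilon>0$, $\theta\in(0,1)$, $\tau>0$, and $(x^0,s^0)$ from (2.1).
>
> 1. Set $(x,s):=(x^0,s^0)$, $\nu:=1$, $\mu:=\mu_0$.
> 2. If $\max\{n\mu,\ \nu\|r^0\|\}\le\varepsilon$, stop.
> 3. Solve (2.4) and set $(x,s,\nu,\mu):=(x^+,s^+,\nu_+,\mu_+)$.
> 4. While $\delta(v)>\tau$, take a centering step.
> 5. Return to 2.

*Figure 1: The method of [6]*

The output is called an *$\varepsilon$-approximate solution*. One may also demand $x^Ts\le\varepsilon$ in the stopping test. Our bound covers both versions.

## 3. ANALYSIS AND ITERATION BOUND

**Feasibility step**

By (2.5), the only error made by a step is the product $\Delta x\Delta s$. The first lemma writes it as a difference of two squares and bounds both.

**Lemma 3.1** Let $(x,s)$ be strictly feasible at level $\nu$. Then $4\Delta x\Delta s=\mu(a^2-b^2)$ for vectors $a,b$ with

$$a=\frac{(1-\theta)e-v^2}{v},\qquad \|b\|\le\|a\|+2\gamma,\qquad\text{where }\ \gamma=\frac{\theta\,(\|v\|^2+n)}{v_{\min}}.$$

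*Proof:* Put

$$y=\nu(x^0-x^*)\ge0,\qquad z=\nu(s^0-s^*)\ge0,\qquad \bar x=x^*+y,\qquad \bar s=s^*+z.$$

Since $z-My=\nu r^0$, equations (2.2) and (2.4) give

$$s-\bar s=M(x-\bar x),\qquad \Delta s+\theta z=M(\Delta x+\theta y). \tag{3.1}$$

We apply monotonicity once to each of these equations.

We have $0\le\bar x\le\rho_pe$ and $0\le\bar s\le\rho_de$. Since $x^*s^*=0$, for each $i$ either $\bar x_i=\nu\rho_p$ or $\bar s_i=\nu\rho_d$. Hence $\bar x\bar s\le\mu e$, and $(x-\bar x)^T(s-\bar s)\ge0$ yields

$$s^Ty+x^Tz\ \le\ s^T\bar x+x^T\bar s\ \le\ x^Ts+n\mu\ =\ \mu(\|v\|^2+n). \tag{3.2}$$

For the second equation, define

$$a=\frac{s\Delta x+x\Delta s}{\mu v},\quad b=\frac{s\Delta x-x\Delta s}{\mu v},\quad g=\theta\,\frac{sy+xz}{\mu v},\quad h=\theta\,\frac{sy-xz}{\mu v}.$$

By (2.4), $a$ has the stated form, and $xs=\mu v^2$ gives $\mu(a^2-b^2)=4\Delta x\Delta s$. In the same way,

$$\|a+g\|^2-\|b+h\|^2=\frac4\mu\,(\Delta x+\theta y)^T(\Delta s+\theta z)\ge0.$$

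Therefore $\|b\|\le\|a\|+\|g\|+\|h\|$. Finally, $|h_i|\le g_i$ for all $i$, so (3.2) gives $\|h\|\le\|g\|\le e^Tg\le\gamma$.

Q.E.D.

Inserting the value of $\theta$ gives the induction step.

**Lemma 3.2** Let $\theta=\frac1{12n}$, and let $(x,s)$ be strictly feasible at level $\nu$ with $\|v^2-e\|\le\frac16$. Then $(x^+,s^+)$ is strictly feasible at level $\nu_+$, and

$$\left\|\frac{x^+s^+}{\mu_+}-e\right\|\le\frac16,\qquad (x^+)^Ts^+\le\left(n+\frac1{48}\right)\mu_+ .$$

*Proof:* The hypothesis gives $\frac56\le v_i^2\le\frac76$. By Lemma 3.1,

$$v_{\min}\|a\|\le\frac16+\theta\sqrt n\le\frac14,\qquad v_{\min}\|b\|\le\frac14+2\theta\cdot\frac{13n}{6}=\frac{11}{18}<\frac58,$$

and by (2.5),

$$\frac{x^+s^+}{\mu_+}-e=\frac{a^2-b^2}{4(1-\theta)}. \tag{3.3}$$

Since $4(1-\theta)v_{\min}^2\ge4\cdot\frac{11}{12}\cdot\frac56>3$, the norm of this vector is at most

$$\frac{\|a\|^2+\|b\|^2}{4(1-\theta)}\le\frac13\left(\frac1{16}+\frac{25}{64}\right)=\frac{29}{192}<\frac16 .$$

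The sum of its components is at most $\|a\|^2/(4(1-\theta))\le\frac13\cdot\frac1{16}=\frac1{48}$. This proves both inequalities.

In particular $x_i^+s_i^+>0$, so $x_i^+$ and $s_i^+$ have the same sign. That sign is positive, because $s_ix_i^++x_is_i^+>0$ by (2.5). The residual equation is also part of (2.5).

Q.E.D.

**Centering steps**

These need no analysis. If $\|v^2-e\|\le\frac16$, then

$$\delta(v)\le\frac{\|v^2-e\|}{2v_{\min}}\le\frac1{12}\sqrt{\frac65}<\frac1{10}, \tag{3.4}$$

so for $\tau=1/4$ the loop in line 4 is not entered. We arrive at the main result.

**Theorem 3.3** Let (P) be monotone and have a solution satisfying (2.1). Let $\tau=\frac14$, $\theta=\frac1{12n}$ and $\mu_0=\rho_p\rho_d$.

(1) Algorithm 2.1 is well defined and takes no centering step. Its $k$-th iterate is positive and satisfies

$$x^Ts\le\frac{33}{32}(1-\theta)^k(x^0)^Ts^0,\qquad s-Mx-q=(1-\theta)^kr^0. \tag{3.5}$$

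In particular, $x^Ts\le\varepsilon$ as soon as $k$ is at least the number (1.2).

(2) Let $C=\max\left\{\frac{33}{32}(x^0)^Ts^0,\ \|r^0\|\right\}$. If $\varepsilon\ge C$, no iteration is needed. Otherwise, with either stopping test, an $\varepsilon$-approximate solution is obtained after at most

$$\left\lceil 12n\log\frac C\varepsilon\right\rceil \tag{3.6}$$

iterations.

(3) The algorithm is globally convergent: if it is run without stopping, the iterates are bounded and each of their accumulation points solves (P).

*Proof:* Initially $v=e$. By induction, Lemma 3.2 and (3.4) show that no centering step occurs, and that the $k$-th iterate is strictly feasible at level $\nu=(1-\theta)^k$ with

$$\|v^2-e\|\le\frac16,\qquad x^Ts\le\left(n+\frac1{48}\right)\mu\le\frac{33}{32}\,n\mu .$$

Since $n\mu=\nu\,(x^0)^Ts^0$ and $\nu\le\exp(-k/(12n))$, this proves (1). It also shows that $n\mu$, $x^Ts$ and $\nu\|r^0\|$ are all at most $C\exp(-k/(12n))$, which proves (2).

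In (3.2) we have $\bar x\ge\nu x^0$ and $\bar s\ge\nu s^0$. Dividing by $\nu$ gives $\rho_pe^Ts+\rho_de^Tx\le3n\mu_0$, so the iterates are bounded. Passing to the limit in (3.5) proves (3).

Q.E.D.

Two remarks, not used above, relate this result to the statements in [6].

**Remark 3.4** If $\|r^0\|\le\frac{33}{32}(x^0)^Ts^0$, then (3.6) is exactly (1.2) rounded up. Under the further conditions of [6] we have $\|r^0\|\le3\sqrt n\,\rho_d$, so this holds whenever $\rho_p\ge3/\sqrt n$.

In general $\|r^0\|$ cannot be dropped. Take $n=1$, $M=0$, $q=0$, $\rho_d=1$ and $\rho_p=\varepsilon$. All assumptions of [6] hold with $x^*=s^*=0$, and (1.2) equals $12\log\frac{33}{32}<1$. But the residual after $k$ iterations is $(11/12)^k$, so the number of iterations is unbounded as $\varepsilon\to0$.

**Remark 3.5** Lemma 3.1 also gives the intermediate Theorem 3.6 of [6]. That theorem says that a feasibility step with $\theta=\frac1{12n}$, taken from any pair satisfying (2.2) and $\delta(v)\le\frac14$, ends at a positive pair with $\delta\le1/\sqrt2$.

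Indeed, here $\frac34\le v_i\le\frac43$, so $\|a\|\le\frac12+\frac19<\frac58$ and $\gamma\le\frac{25}{81}<\frac5{16}$. The vector (3.3) therefore has norm at most $\frac3{11}\left(\frac{25}{64}+\frac{25}{16}\right)<\frac59$. Positivity follows as in Lemma 3.2, and the first inequality in (3.4) gives $\delta\le\frac5{12}$ at the new point.

## 4. CONCLUDING REMARKS

For a monotone LCP with a solution satisfying (2.1), the convergence theorem of [6] reduces to Lemma 3.1 and the arithmetic in Lemma 3.2. No outside result is used. The proof also shows that every iteration solves one linear system, where [6] allows up to three.

Several parts of the original argument are no longer needed:

- the existence of the perturbed central paths;
- the estimates for the scaled matrix system and for $\|r^0\|_\infty$;
- the bounds on $v$ and $\|x\|_1$ as functions of $\delta$;
- the quadratic convergence of the centering steps;
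- the numerical choice of parameters from inequality (3.9) of [6].

Removing the last item also closes a gap. For $\theta=1/(12n)$, the left side of that inequality, as printed, is $\frac16+\frac98+\frac{3}{2\sqrt6}>1.9$ already at $\delta=0$, while its right side is below $1.46$. Theorem 3.3 shows that the announced parameters are nevertheless valid.

The one-step analyses in [7, 12] avoid centering through their tight proximity lemma. Here the place of that lemma is taken by the inequality $\|a^2-b^2\|\le\|a\|^2+\|b\|^2$. This crude estimate suffices because the method starts exactly centered, so the induction is free to use a smaller neighborhood than the one the algorithm tests.

## REFERENCES

[1] Zs. Darvay. New interior-point algorithms in linear programming. Advanced Modeling and Optimization, 5(1):51-92, 2003.

[2] B. Kheirfam. An improved full-Newton step O(n) infeasible interior-point method for horizontal linear complementarity problem. Numerical Algorithms, 71(3):491-503, 2016.

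[3] B. Kheirfam. A new search direction for full-Newton step infeasible interior-point method in linear optimization. arXiv:2102.07223.

[4] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science 538, Springer, 1991.

[5] J. Lee and S. Yun. Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations. arXiv:2612.43763.

[6] G. Lešaja, A. M. Drummer, and Lj. Miletić. Infeasible full Newton-step interior-point method for linear complementarity problems. Croatian Operational Research Review, 3(1):163-175, 2012.

[7] G. Lešaja and M. Ozen. Improved full-Newton-step infeasible interior-point method for linear complementarity problems. Croatian Operational Research Review, 7(1):1-18, 2016.

[8] G. Lešaja and F. A. Potra. Adaptive full Newton-step infeasible interior-point method for sufficient horizontal LCP. Optimization Methods and Software, 34:1014-1034, 2019.

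[9] K. Mehlhorn and S. Saxena. A still simpler way of introducing the interior-point method for linear programming. arXiv:1510.03339.

[10] S. Mizuno. Polynomiality of infeasible-interior-point algorithms for linear programming. Mathematical Programming, 67:109-119, 1994.

[11] C. Roos. A full-Newton step O(n) infeasible interior-point algorithm for linear optimization. SIAM Journal on Optimization, 16(4):1110-1136, 2006.

[12] C. Roos. An improved and simplified full-Newton step O(n) infeasible interior-point method for linear optimization. SIAM Journal on Optimization, 25(1):102-114, 2015.

[13] S. J. Wright. Primal-Dual Interior-Point Methods. SIAM, Philadelphia, 1997.
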